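\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\thmsubhead}[1]{\smallskip\noindent\textit{#1.}\quad}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\fT}{\mathfrak T}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\alt}{alt}

\title{The Optimal Bracket for the Number of Clusters\\ Under the Manifold Hypothesis}
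\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If clusters are the components of a union of manifolds, a finite sample may fail to determine how many there are. Kinger, Dyballa and Zucker proposed reporting a bracket of possible counts. We determine, instance by instance, how short a valid bracket can be. Let $h=n^{-1/d}$ be the sampling scale and $\Delta$ the offset between components. When $\Delta\ll h^2$ the observations cannot in general be assigned to their components. We show that the sample still reveals the \emph{power measures} $\sum_a p_a^r\,\mathrm{vol}|_{M_a}$ of the components $M_a$ and their densities $p_a$, one value of $r$ at a time. For $r\ge d+2$, the $r$th becomes visible at the sharp threshold $\Delta\asymp h^{2+2/(r-1)}$. In high codimension nothing else is visible: any two smooth configurations whose visible power measures agree have arbitrarily small perturbations that no test can separate. The uncertainty zone is therefore an infinite staircase, and the optimal bracket on each step is the solution of a moment problem. For example, a stack of $K>d$ sheets with distinct weights can be counted if $\Delta\gg h^{2+2/K}$ and cannot if $\Delta\ll h^{2+2/K}$. In codimension one, every configuration with boundedly many components and equicontinuous densities can be counted at offsets polynomially smaller than $h^2$.
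\end{abstract}

\section{Introduction}

A clustering algorithm returns a number of clusters whether or not the data determine one. Under the manifold hypothesis this concern can be made precise. The data are drawn from disjoint $d$-dimensional manifolds $M_1,\dots,M_K\subset\R^D$, each manifold is a cluster, and the difficulty of finding $K$ depends on how the smallest distance $\Delta$ between two of them compares with the sampling scale $h=n^{-1/d}$.

Kinger, Dyballa and Zucker \cite{KDZ} argue that the appropriate output is a \emph{bracket}, an interval of counts that the sample supports. They prove two thresholds for the presence of cross-component edges in a mutual-$k$NN graph, both proportional to the fill distance. They interpret the band between the thresholds as a zone where $K$ is not identifiable, and they calibrate a bracket by experiment. Their theorem concerns one graph, and their bracket carries no coverage guarantee. Two questions behind their proposal thus remain. What does the sample know about the clusters when it cannot resolve them? How short can a valid bracket be at a given configuration?

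Methods that use flatness recover the clusters down to $\Delta\approx h^2$, up to logarithms \cite{ACL}, so the questions concern smaller offsets. A manifold of bounded curvature can move sideways by $\Delta$ over a distance $\sqrt\Delta$. The sample can therefore tell whether points share a component only if they lie within about $\sqrt\Delta$ of each other. For $\Delta\ll h^2$ most points have no neighbor that close. However, $r$ points do fall that close together somewhere once $\Delta\gg h^{2+2/(r-1)}$. The frequency with which all $r$ lie on one component measures the $r$th power sum of the local densities. We prove that these power sums can be recovered and that, in high codimension, they are all that can be recovered.

For a concrete case, compare three nearly coincident surfaces carrying mass in the proportions $4:7:11$ with four carrying it in the proportions $1:2:9:10$. The two lists have equal sums of first, second and third powers. Our theorem puts the threshold for telling them apart at exactly $\Delta\asymp n^{-4/3}$. Up to logarithms, neighborhood graphs need $n^{-1/2}$, and the best earlier guarantee we know needs $n^{-1}$.

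We make three contributions. The first is a criterion for when two arbitrary smooth configurations can be distinguished, with thresholds that are sharp up to constants (\S\ref{sec:criterion}). The second is a bracket that has asymptotic coverage and is optimal at each instance (\S\ref{sec:bracket}). The third is its evaluation for stacks of sheets, together with an exact counting theorem for hypersurfaces (\S\ref{sec:cases}). For the finitely many steps with $r\le d+1$ our converse needs extra hypotheses, which we list in \S\ref{sec:discussion}.

\section{Background}

\textit{Separation conditions for manifold clustering.}
Neighborhood graphs recover components whose offset exceeds a multiple of $(\log n/n)^{1/d}$; see \cite{Brito,MHL,AC,KDZ}. Arias-Castro, Chen and Lerman \cite{ACL} test whether tuples of points lie near a $d$-plane and obtain exact clustering at roughly the square of this scale. That is also the minimax Hausdorff rate for estimating a $C^2$ manifold \cite{KZ,AL}. Results on homology inference \cite{NSW,BRSSW} are stated in terms of the reach of the whole union, which is at most $\Delta/2$. Recent minimax theory for intersecting components requires an angle condition \cite{CL}. We bound the reach of each component separately and allow components to run together over large regions.

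\textit{Counting from partial information.}
Donoho \cite{Donoho} showed that counts such as the number of modes admit only one-sided confidence bounds in unrestricted models. In our setting a lower bound on $\Delta$ is what makes an upper endpoint possible. Collision counts and moment matching are the standard tools for estimating the support size of a discrete distribution \cite{RRSS,WY}. Vandermeulen and Scott \cite{VS} find how many draws from a common component are needed to identify a mixture, and Gassiat and Naulet \cite{GN} study the order of separated Gaussian mixtures. Here no grouping is observed and the components are unknown manifolds. The groups arise from chance proximity, and the offset determines their size.

\section{Geometric Identifiability Criterion}
\label{sec:criterion}

A \emph{sheet} is a compact, connected, $d$-dimensional $C^2$ submanifold of $\R^D$ without boundary, where $d\ge1$. We write $\vol$ for $d$-dimensional Hausdorff measure. A \emph{configuration} $\cC=\{(M_a,p_a)\}_{a=1}^K$ is a list of sheets with positive densities such that $\mu=\sum_ap_a\vol|_{M_a}$ is a probability measure. We observe $n$ independent draws from $\mu$. The \emph{offset} of $\cC$ is $\min_{a\ne b}\dist(M_a,M_b)$. When the offset is positive, $K=K(\cC)$ is the number of components of the support.

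\begin{definition}[Power measures]
For $r\ge1$, let $\Pi_r(\cC)=\sum_a p_a^{\,r}\,\vol|_{M_a}$.
\end{definition}

Thus $\Pi_1=\mu$. To speak of one instance while its offset shrinks, we name its limiting shape. Fix a coordinate subspace $\R^{D_0}\subset\R^D$.

\begin{definition}[Templates]
A \emph{template} $\cT=\{(M_a,p_a)\}$ is a configuration in $\R^{D_0}$ with $C^\infty$ sheets and continuous densities. Its sheets may cross, touch, overlap or coincide. It is \emph{uniform} if every $p_a$ is constant. The neighborhood $\cN(\cT,\eps,\Delta)$ consists of the configurations $\{(\phi_a(M_a),\tilde p_a)\}$ of offset at least $\Delta$ for which $\phi_a:\R^D\to\R^D$ and
\[
\|\phi_a-\id\|_{C^2}\le\eps,\qquad \sup_{M_a}|\tilde p_a\circ\phi_a-p_a|\le\eps .
\]
\end{definition}

Consider the minimax sum of the two error probabilities for testing $\cN(\cT^0,\eps,\Delta_n)$ against $\cN(\cT^1,\eps,\Delta_n)$. We call $\cT^0$ and $\cT^1$ \emph{distinguishable} at offset $\Delta_n$ if this sum tends to $0$ for some $\eps>0$. We call them \emph{indistinguishable} if it tends to $1$ for every $\eps>0$. We write $x_n\ll y_n$ for $x_n/y_n\to0$.

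\subsection{The staircase of thresholds}

\begin{theorem}[Thresholds for identifiability]
\label{thm:main}
Let $\cT^0,\cT^1$ be templates and let $r\ge2$. Put $h=n^{-1/d}$ and
\[
m_r=\max\{d+2-r,0\},\qquad \gamma_r=2+\frac{2d}{d(r-1)+m_r},
\]
so that $\gamma_r=2+2/(r-1)$ for $r\ge d+2$.

\thmsubhead{(i) Above the threshold}
If $\Pi_r(\cT^0)\ne\Pi_r(\cT^1)$ and $\Delta_n\gg h^{\gamma_r}$, the templates are distinguishable.

\thmsubhead{(ii) Below the threshold}
Let $D\ge2D_0+1$, and assume either that
\begin{enumerate}
\item[(a)] $r\ge d+2$, or that
\item[(b)] both templates are uniform, $r\ge3$ and $3r>d+2$.
\end{enumerate}
If $\Pi_j(\cT^0)=\Pi_j(\cT^1)$ for $1\le j<r$ and $\Delta_n\ll h^{\gamma_r}$, the templates are indistinguishable.
\end{theorem}

Under the hypotheses of (ii), the critical offset for a pair of templates is therefore $h^{\gamma_r}$, where $r$ is the first index at which their power measures differ. No other feature of the geometry affects the exponent.

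\paragraph{Proof sketch.}
Part (i) follows from an estimator of $\Pi_r$, given in \S\ref{sec:bracket} and analyzed in App.~\ref{app:upper}. For (ii) we construct priors on the two neighborhoods under which the samples have almost the same law (App.~\ref{app:lower}).

\emph{Step 1: align the templates.} Equality of power measures forces the densities to balance within each group of sheets having second-order contact at a point. A $C^2$-small deformation makes each group coincide exactly, in such a way that nearby groups are nested or disjoint.

\emph{Step 2: separate the sheets at random.} We push the sheets apart in the spare coordinates, reshuffling their order in every cell of side about $\sqrt\Delta$. The sample then reveals which points share a sheet only within \emph{clumps} of nearby points. In case (a) every clump has fewer than $r$ points with high probability.

\emph{Step 3: match the small clumps exactly.} The balance conditions make the two laws of a small clump nearly equal. This is not enough, since there can be polynomially many clumps. A small random perturbation of the densities removes the remaining discrepancy.

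\emph{Step 4: hide the remaining clumps.} In case (b) with $r\le d+1$, clumps of $r$ points do occur. Their heights can be absorbed by an unknown tilt of the sheets unless the points are almost affinely dependent. This is the source of $m_r$.

The use of flat tuples goes back to \cite{ACL}. Pairing a coarse slope estimate with very close points resembles the two-scale variance estimator of \cite{DMRW}. The reduction to partition statistics is modeled on discrete lower bounds \cite{RRSS,WY}, and the reduction to two priors is Le Cam's.

\begin{remark}[The exponents]
\label{rem:exp}
The sequence $\gamma_r$ is nonincreasing and tends to $2$. For surfaces it begins $3,\frac{14}5,\frac83,\frac52,\frac{12}5$. For uniform templates with $d\le6$, part (ii) covers every $r\ge3$. With neither (a) nor (b), its conclusion still holds when $\Delta_n\ll h^{2+2/(r-1)}$ (Proposition~\ref{prop:small}).
\end{remark}

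\section{From power measures to the optimal bracket}
\label{sec:bracket}

The procedure is given $d$, a lower bound $\tau\le1$ on the reach of each sheet, and a lower bound $\Delta$ on the offset. Decreasing $\Delta$ if necessary, assume $\Delta\le h^2$. Let $\widehat\Pi_1$ be the empirical measure. For $r\ge2$, Steps 1--3 define $\widehat\Pi_r$.

\paragraph{Step 1: Choose the scales.}
Let
\begin{equation}
\label{eq:scales}
N_r=n\Big(\frac{\sqrt\Delta}{h}\Big)^{d(r-1)+m_r},\quad L=N_r^{1/(4dr)},\quad
\varrho=Lh,\quad w=\frac{\sqrt\Delta}{L},\quad w'=\frac{\Delta}{L^4h},\quad \eta=\frac\Delta L .
\end{equation}
Note that $N_r$ is a positive power of $\Delta/h^{\gamma_r}$. Split the sample into parts $S_0,\dots,S_r$ of size $n_0=\lfloor n/(r+1)\rfloor$.

\paragraph{Step 2: Estimate tangent planes.}
For a point $x$, let $\widehat T(x)$ be a $d$-dimensional subspace $T$ that maximizes the number of points of $S_0$ in the slab
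\[
\{z:\ |z-x|\le\varrho,\ \dist(z-x,T)\le\varrho^2/\tau\}.
\]
Choose it, and an orthonormal basis $e_1,\dots,e_d$ of it, measurably.

\paragraph{Step 3: Count flat tuples.}
Put $d'=d-m_r=\min\{r-2,d\}$. Given $x_1,\dots,x_r$, use the basis of $\widehat T(x_1)$ and set $y_i=x_{i+1}-x_1$ for $i\le d'$ and $y_i=w'e_i$ for $d'<i\le d$. Let $V$ be the $d$-volume of the parallelepiped spanned by the $y_i$, and thicken that parallelepiped to the plate
\[
R=\Big\{x_1+\sum_{i\le d}\lambda_iy_i+v:\ \lambda\in[0,1]^d,\ v\perp\widehat T(x_1),\ |v|\le\eta\Big\}.
\]
With $\omega_d$ the volume of the unit $d$-ball, define
\begin{equation}
\label{eq:kernel}
g(x_1,\dots,x_r)=\prod_{i=1}^{d'}\frac{\mathbf 1\{|y_i-we_i|\le w/(4d)\}}{\omega_d\,(w/(4d))^d}\prod_{i=d'+2}^{r}\frac{\mathbf 1\{x_i\in R\}}{V},
\end{equation}
with $g=0$ if an indicator vanishes. Set $\widehat\Pi_r=n_0^{-r}\sum g(x_1,\dots,x_r)\,\delta_{x_1}$, the sum being over $S_1\times\dots\times S_r$.

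We measure error in the bounded-Lipschitz norm $\|\cdot\|$ on signed measures. Let $\osc(\cC)$ be the supremum of $|p_a(x)-p_a(y)|$ over all $a$ and all $x,y\in M_a$ with $|x-y|\le h$.

\begin{theorem}[Estimation of power measures]
\label{thm:est}
Fix $r\ge2$, $\tau$ and $\Lambda$, and let $h^{\gamma_r}\ll\Delta_n\le h^2$. Uniformly over configurations with offset at least $\Delta_n$, sheets of reach at least $\tau$, and densities in $[\Lambda^{-1},\Lambda]$,
\[
\|\widehat\Pi_r-\Pi_r(\cC)\|\le C\osc(\cC)+o_P(1).
\]
\end{theorem}

This statement involves no template, and the gaps between sheets may vary over all scales above $\Delta_n$.

\paragraph{Step 4: Report the compatible counts.}
Fix $k\ge2$. Let $\fT$ be a family of templates with reach at least $2\tau$ and equicontinuous densities in $[2/\Lambda,\Lambda/2]$. Assume that for each $K$ the set $\{(\Pi_r(\cT))_{r\le k}:\cT\in\fT,\ K(\cT)=K\}$ is closed. By Arzel\`a--Ascoli, one example is the family of all such templates in a closed ball with prescribed bounds on the derivatives of their local graphs and on the Lipschitz constants of their densities. For a tolerance $t>0$, let
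\[
\widehat\cK_t=\Big\{K(\cT'):\ \cT'\in\fT,\ \max_{r\le k}\|\widehat\Pi_r-\Pi_r(\cT')\|\le t\Big\}.
\]
The bracket is the smallest interval containing $\widehat\cK_t$. Its population counterpart is
\[
\cK_k(\cT)=\{K(\cT'):\ \cT'\in\fT,\ \Pi_r(\cT')=\Pi_r(\cT)\text{ for }1\le r\le k\}.
\]
Call a random set of integers \emph{honest at level $1-\delta$} if, for some $\eps>0$, it contains $K(\cC)$ with probability at least $1-\delta-o(1)$, uniformly over $\cC\in\bigcup_{\cT\in\fT}\cN(\cT,\eps,\Delta_n)$.

\begin{theorem}[The optimal bracket]
\label{thm:bracket}
Suppose $h^{\gamma_k}\ll\Delta_n\ll h^{\gamma_{k+1}}$.
\begin{enumerate}
\item[(i)] For every $t>0$, the set $\widehat\cK_t$ is honest at level $1$.
\item[(ii)] For every $\cT\in\fT$ and all sufficiently small $t$, there is $\eps>0$ such that $\widehat\cK_t=\cK_k(\cT)$ with probability tending to $1$, uniformly on $\cN(\cT,\eps,\Delta_n)$.
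\item[(iii)] Let $D\ge2D_0+1$. Assume either that $k\ge d+1$, or that $3k\ge d$ and all templates in $\fT$ are uniform. Then every set $\widehat\cK$ that is honest at level $1-\delta$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{\cC\in\cN(\cT,\eps,\Delta_n)}\mathbb P_{\cC}(K'\in\widehat\cK)\ge1-\delta
\]
for every $\cT\in\fT$, every $K'\in\cK_k(\cT)$ and every $\eps>0$.
\end{enumerate}
\end{theorem}

In this sense the shortest honest bracket at $\cT$ is $[\min\cK_k(\cT),\max\cK_k(\cT)]$.

\section{Worked cases}
\label{sec:cases}

\subsection{Stacks of sheets}

A \emph{stack} is a template made of $K$ copies of one sheet $M$, with constant densities $q_a/\vol(M)$ and $\sum_aq_a=1$. It is the limit of a family of concentric shells as the gaps close.

\begin{corollary}[Counting a stack]
\label{cor:stack}
Let $\cT\in\fT$ be a stack whose weights take $u$ distinct values.
\begin{enumerate}
\item[(i)] If $k\ge\min\{K+1,2u+1\}$, then $\cK_k(\cT)=\{K\}$.
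\item[(ii)] If $k\le u$, or if $k=2\le K$, some stack of $K+1$ sheets has the same $\Pi_1,\dots,\Pi_k$.
\item[(iii)] Let $D\ge2D_0+1$, $\Delta_n\ll h^2$ and $\eps>0$. In the worst case over $\cN(\cT,\eps,\Delta_n)$, no method labels an expected fraction above $\max_aq_a+o(1)$ of the points correctly, even up to a permutation of the labels.
\end{enumerate}
\end{corollary}

Combine this with Theorem~\ref{thm:main}. For $K>d$ sheets with distinct weights, the threshold for counting in high codimension is $h^{2+2/K}$, so each further sheet changes the exponent. For equal weights, $\Delta\gg h^{\gamma_3}$ suffices for every fixed $K$, and this is sharp when $K\ge2$ and $d\le6$. In both cases the clusters can be counted at offsets where labeling does no better than guessing. Table~\ref{tab:pte} gives examples taken from classical solutions of the Prouhet--Tarry--Escott problem.

\begin{table}[h]
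\centering
\caption{Sharp thresholds for pairs of stacks of surfaces ($d=2$, $D_0=3$, $D\ge7$).}
\label{tab:pte}
\begin{tabular}{llcc}
\toprule
weights of $\cT^0$ & weights of $\cT^1$ & first differing power & critical offset\\
\midrule
$4:5$ & $1:2:6$ & $3$ & $n^{-7/5}$\\
$4:7:11$ & $1:2:9:10$ & $4$ & $n^{-4/3}$\\
$4:8:16:17$ & $1:2:10:14:18$ & $5$ & $n^{-5/4}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Hypersurfaces}

Disjoint hypersurfaces are locally ordered. As a result, the number of sheets at each location determines how they join up globally.

\begin{corollary}[Exact counting in codimension one]
\label{cor:hyper}
Let $D=d+1$ and $k\ge2$. Consider the configurations in a fixed ball that have at most $k$ sheets, each of reach at least $\tau$, and densities in $[\Lambda^{-1},\Lambda]$ with a fixed modulus of continuity. Among those of offset at least $\Delta_n\gg h^{\gamma_k}$, the number $K$ can be recovered with uniformly vanishing error probability.
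\end{corollary}

\section{Discussion}
\label{sec:discussion}

The results have three limitations. (i) For $r\le d+1$ we prove sharpness only under hypothesis (b). In the other cases we show only that the critical exponent lies between $\gamma_r$ and $2+2/(r-1)$. (ii) The converse uses $D_0+1$ spare coordinates. This suits the usual regime $D\gg d$, but we do not claim that Corollary~\ref{cor:hyper} is optimal. (iii) The model is noiseless, the statements are asymptotic, and $d$, $\tau$ and $\Delta$ are inputs. Step~4 is a search over templates, for which we give no efficient algorithm.

Within these limits, the results support the view of \cite{KDZ} that ambiguity in the number of clusters can be a property of the data and not of the method. Under a reach bound it begins far below the scale at which neighborhood graphs fail, and its extent at a given configuration is the set $\cK_k(\cT)$.

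\appendix

\paragraph{Appendix overview.}
App.~\ref{app:upper} proves Theorems~\ref{thm:est} and~\ref{thm:main}(i). App.~\ref{app:lower} proves Theorem~\ref{thm:main}(ii). App.~\ref{app:cons} deduces the remaining statements.

\section{Proof of Theorems~\ref{thm:est} and~\ref{thm:main}(i)}
\label{app:upper}

\subsection{Notation and assumptions}

Constants $c,C$ depend only on $d,D,r,\tau,\Lambda$. We take $n$ large, and every $o(1)$ is uniform. The angle $\angle(T,T')$ is the operator norm of the difference of the orthogonal projections. We use the following standard facts \cite[Thms.~4.18, 4.19]{Federer}, \cite{NSW,AL}.
\begin{enumerate}
\item[(R1)] A sheet has reach at least $\tau$ if and only if $\dist(y-x,T_xM)\le|y-x|^2/(2\tau)$ for all $x,y\in M$.
\item[(R2)] Within distance $c$ of any of its points $x$, such a sheet is the graph over $T_xM$ of a map $f$ with $f(0)=0$, $Df(0)=0$ and $\|D^2f\|\le C$.
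\item[(R3)] A linear map that is bounded together with its inverse changes the reach by a bounded factor. A map sufficiently $C^2$-close to the identity leaves the reach at least $\tau/2$.
\end{enumerate}
By (R2), $\vol(M\cap B(x,u))\asymp u^d$ for $x\in M$ and $u\le c$. The total volume of the sheets is at most $\Lambda$. Hence $K\le C$, and $\mu(B(z,u))\le Cu^d$ for all $z$ and $u$.

Put $\theta=L^2h$. Since $N_r\to\infty$ and $N_r\le n$, we have $L\to\infty$ and $L^4\le h^{-1/2}$. From \eqref{eq:scales},
\begin{equation}
\label{eq:rel}
w^2=\theta w'=\eta/L,\qquad \eta/w'\le1/L,\qquad w'\le w\le h/L,\qquad \theta\to0 .
\end{equation}

\subsection{Two geometric lemmas}

The first lemma says that a sheet filling a noticeable part of a thin plate passes close to all of it.

\begin{lemma}[Filling a plate]
\label{lem:fill}
Let $w$ be small, $\eta\le w'\le w$ and $w^2\le4\eta$. Let $Q$ be a box in a $d$-dimensional subspace $T$ with sides in $[w',w]$, and let $R_0=Q\times\{v\in T^\perp:|v|\le\eta\}$. Let $M$ be a sheet of reach at least $\tau$, and write $\vol(M\cap R_0)=\beta\vol(Q)$. Then $\beta\le C$. If $\beta\ge C\eta/w'$, then every point of $R_0$ is within $C\eta/\beta$ of $M$, and $\angle(T_zM,T)\le C\eta/(\beta w')$ for every $z\in M\cap R_0$.
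\end{lemma}

\begin{proof}
Take $z\in M\cap R_0$ and let $H=z+T_zM$. By (R2), projection onto $H$ is bi-Lipschitz on $M\cap R_0$ and moves points by at most $Cw^2\le C\eta$. Its image $E$ therefore has volume at least $c\beta\vol(Q)$. It lies in $Q^+\times\{|v|\le C\eta\}$, where $Q^+$ is $Q$ with each side lengthened by $C\eta$.

Use orthonormal coordinates adapted to $Q$. By Cauchy--Binet, $\vol(E)$ is at most the sum of the volumes of its projections onto the coordinate $d$-planes. Each projection other than the one onto $T$ replaces at least one side of $Q^+$ by an interval of length $C\eta$. It thus has volume at most $C(\eta/w')\vol(Q)$. This gives $\beta\le C$.

If $\beta\ge C\eta/w'$, it also shows that the projection onto $T$ has volume at least $c\beta\vol(Q)$. Then $H$ is the graph of an affine map $l:T\to T^\perp$, and $|l|\le C\eta$ on a fraction $c\beta$ of $Q^+$. By Fubini, $l$ varies by at most $C\eta/\beta$ along each edge of $Q^+$. Hence $\sup_{Q^+}|l|\le C\eta/\beta$ and $\|Dl\|\le C\eta/(\beta w')$. Finally, for $u\in Q$ the point $(u,l(u))\in H$ is within $Cw$ of $z$, and so within $Cw^2\le C\eta$ of $M$.
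\end{proof}

\begin{lemma}[Close sheets are mostly parallel]
\label{lem:par}
Let $M,M'$ be sheets of reach at least $\tau$ and volume at most $\Lambda$. Let $\vartheta$ be small and $b\le\vartheta^2$. The set of $x\in M$ for which some $x'\in M'$ has $|x-x'|\le b$ and $\angle(T_xM,T_{x'}M')\ge\vartheta$ has volume at most $Cb/\vartheta^2$.
\end{lemma}

\begin{proof}
Cover the set by $C\vartheta^{-d}$ balls of radius $c_1\vartheta$ centered in it, with $c_1$ a small constant. For a center $x$ with partner $x'$, choose unit vectors $e\in T_xM$ and $\nu\perp T_{x'}M'$ with $\langle e,\nu\rangle\ge\vartheta$. Write $M'$ near $x'$ as $v=f(u)$, and put $\psi(u,v)=\langle v-f(u),\nu\rangle$. On the ball, $|\nabla\psi-\nu|\le C(c_1\vartheta+b)$, and $|\psi|\le Cb$ at points of our set.

Parametrize $M$ as a graph over $T_xM$. If $c_1$ is small, the derivative of $\psi$ in the direction $e$ is at least $\vartheta/2$ on the disc of radius $c_1\vartheta$. By Fubini, the ball contributes volume at most $C\vartheta^{d-1}b/\vartheta$. Now sum over the balls.
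\end{proof}

\subsection{Tangent planes, mean and variance}

Call $x\in M_a$ \emph{good} if $\angle(\widehat T(x),T_xM_a)\le\theta$.

\begin{lemma}
\label{lem:tan}
The expected $\mu$-measure of the points that are not good is $o(1)$.
\end{lemma}

\begin{proof}
Fix $x\in M_a$. The ball $B(x,\varrho)$ has mass of order $\varrho^d$, so with probability $1-o(1)$ it contains at least $cL^d$ points of $S_0$. Within the ball the slabs are sublevel sets of quadratic polynomials, and so form a VC class. Their relative frequencies are therefore uniformly within $o_P(1)$ of their conditional probabilities. By (R1), the slab around $T_xM_a$ contains $M_a\cap B(x,\varrho)$. Hence, with probability $1-o(1)$, the slab around $\widehat T(x)$ has mass at least $c\varrho^d$.

In that case some sheet $M_b$ meets this slab in volume at least $c\varrho^d$. Apply Lemma~\ref{lem:fill} with a cube of side $2\varrho$ and thickness $\varrho^2/\tau$. Together with (R2), it gives $x'\in M_b$ with $|x-x'|\le C\varrho^2$ and $\angle(T_{x'}M_b,\widehat T(x))\le C\varrho\le\theta/2$. If $x$ is not good, then $\angle(T_xM_a,T_{x'}M_b)\ge\theta/2$. By Lemma~\ref{lem:par}, this confines $x$ to a deterministic set of mass at most $C\varrho^2/\theta^2=C/L^2$.
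\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Condition on $S_0$. Call $x_1,\dots,x_{d'+1}$ the \emph{frame}, and suppose the first product in \eqref{eq:kernel} is nonzero. Then $R-x_1$ is the image of
\[
[0,w]^{d'}\times[0,w']^{d-d'}\times\{|v|\le\eta\}
\]
under a linear map within $1/4$ of the identity. The plate $R$ contains every frame point. By (R3), Lemma~\ref{lem:fill} and \eqref{eq:rel}, each sheet satisfies $\vol(M_b\cap R)\le CV$. Moreover,
\begin{equation}
\label{eq:foreign}
\vol(M_b\cap R)\le CV/L\qquad\text{if some frame point is not on }M_b,
\end{equation}
because that point is at distance at least $\Delta=L\eta$ from $M_b$.

\emph{Mean.} Let $x_1\in M_a$ be good and suppose the whole frame lies on $M_a$. Near $x_1$ this sheet is the graph over $\widehat T(x_1)$ of a map $f$ with $f(0)=0$, $\|Df(0)\|\le2\theta$ and $\|D^2f\|\le C$. Write $y_i=(u_i,f(u_i))$ for $i\le d'$. For $\lambda\in[0,1]^d$ and $u=\sum_{i\le d'}\lambda_iu_i+\sum_{i>d'}\lambda_iw'e_i$,
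\[
\Big|f(u)-\sum_{i\le d'}\lambda_if(u_i)\Big|\le C(w^2+\theta w')<\eta .
\]
So $M_a\cap R$ is the graph over the entire projected parallelepiped, and its volume is $(1+o(1))V$. With \eqref{eq:foreign},
\[
\mu(R)/V=p_a(x_1)+O(\osc(\cC))+o(1).
\]
If the frame does not lie on a single sheet, \eqref{eq:foreign} gives $\mu(R)/V=o(1)$.

Each factor of the first product in \eqref{eq:kernel} has $\mu$-integral at most $C$. For good $x_1$, its $\mu$-integral over $M_a$ is $p_a(x_1)+O(\osc(\cC))+o(1)$. The second product has $r-1-d'\ge1$ factors. Consequently $\E[g\mid x_1]\le C$ always, and for good $x_1\in M_a$,
\[
\E[g\mid x_1]=p_a(x_1)^{r-1}+O(\osc(\cC))+o(1).
\]
By Lemma~\ref{lem:tan}, the measure $\bar\Pi=\E[\widehat\Pi_r\mid S_0]$ is within $C\osc(\cC)+o_P(1)$ of $\Pi_r(\cC)$ in total variation.

\emph{Variance.} If $m_r>0$, the second product has exactly one factor. In all cases, then, $\|g\|_\infty\le Cw^{-d(r-1)}(w/w')^{m_r}$. The kernel vanishes unless the tuple has diameter at most $Cw$. For nonempty $I\subset\{1,\dots,r\}$, the function $g_I=\E[g\mid (x_i)_{i\in I}]$ therefore satisfies
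\[
\E g_I^2\le\|g_I\|_\infty\,\E g\le C\|g\|_\infty w^{d(r-|I|)} .
\]
Expand the variance according to the set $I$ of coordinates shared by two tuples, and use $nw^d\le1$. For every Borel set $U$,
\[
\operatorname{Var}\big(\widehat\Pi_r(U)\mid S_0\big)\le\sum_In_0^{-|I|}\E g_I^2\le Cn^{-r}\|g\|_\infty\le\frac{CL^{d(r-1)+3m_r}}{N_r}\le CN_r^{-1/2}.
\]
Partition the support into $Cu^{-d}$ sets of diameter at most $u$. This gives $\E\|\widehat\Pi_r-\bar\Pi\|\le Cu^{-d}N_r^{-1/4}+Cu$, which tends to $0$ if $u\to0$ slowly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For small $\eps$, every $\cC\in\cN(\cT,\eps,\Delta_n)$ obeys fixed reach and density bounds. It also satisfies $\osc(\cC)\le2\eps+o(1)$ and $\|\Pi_r(\cC)-\Pi_r(\cT)\|\le C\eps$. Applying Theorem~\ref{thm:est} with $\min\{\Delta_n,h^2\}$ gives, uniformly,
\begin{equation}
\label{eq:near}
\|\widehat\Pi_r-\Pi_r(\cT)\|\le C\eps+o_P(1).
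\end{equation}
The test selects the template whose $r$th power measure is nearer to $\widehat\Pi_r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}
\label{app:lower}

Index the sheets of $\cT^s$ by $\cA^s$, for $s\in\{0,1\}$, and let $\cA=\cA^0\sqcup\cA^1$. Throughout, $\Pi_j(\cT^0)=\Pi_j(\cT^1)$ for $1\le j<r$, and constants may depend on the templates. Given $\eps>0$, it suffices to find priors on the two neighborhoods whose sample laws have total variation distance $o(1)$.

\subsection{Aligning the templates}

Write $a\sim_xb$ if $M_a$ and $M_b$ both contain $x$ and have the same tangent plane and second fundamental form there. The equivalence classes are the \emph{contact classes} at $x$.

\begin{lemma}[Balance]
\label{lem:bal}
If $A$ is a contact class at $x$ and $1\le j<r$, then $\sum_{a\in A\cap\cA^s}p_a(x)^j$ is the same for $s=0$ and $s=1$.
\end{lemma}

\begin{proof}
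Let $J_a(y)$ be the pair formed by the tangent projection and the second fundamental form of $M_a$ at $y$. It is continuous in $y$. At a density point of $M_a\cap M_b$ the two local graphs agree to all orders, so $J_a=J_b$ almost everywhere on $M_a\cap M_b$. Hence a single measurable map $J$ equals $J_a$ almost everywhere on $M_a$, for every $a$.

Take $a\in A$ and a small $c>0$. For small $u$, the set $\{y\in B(x,u):|J(y)-J_a(x)|<c\}$ contains almost all of $M_b\cap B(x,u)$ if $b\in A$, and almost none of $M_b$ otherwise. Evaluate $\Pi_j(\cT^0)=\Pi_j(\cT^1)$ on this set, divide by $\omega_du^d$, and let $u\to0$.
\end{proof}

\begin{lemma}[Alignment]
\label{lem:align}
For every $\eps_0>0$ there are smooth embeddings $\Theta_a:M_a\to\R^{D_0}$ within $\eps_0$ of the inclusions in $C^2$, Borel sets $U_A$ for $\emptyset\ne A\subset\cA$, and $\rho_0>0$, such that:
\begin{enumerate}
\item[(i)] $\Theta_a(M_a)$ is the disjoint union of the $U_A$ with $A\ni a$;
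\item[(ii)] if $A\cap A'\ne\emptyset$ and $\dist(U_A,U_{A'})<\rho_0$, then one of $A,A'$ contains the other;
\item[(iii)] for $y\in U_A$ and $1\le j<r$, the sums $\sum_{a\in A\cap\cA^s}p_a(\Theta_a^{-1}y)^j$ for $s=0,1$ differ by at most $\eps_0$, and they are equal if the templates are uniform.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Neighborhoods.} Let $E_A$ be the compact set of $x$ with $a\sim_xb$ for all $a,b\in A$. In particular $E_{\{a\}}=M_a$. Write $F^\delta$ for the open $\delta$-neighborhood of a set $F$. We choose $\delta_{|\cA|}\ge\dots\ge\delta_1>0$ in this order, and define
\[
F_A=E_A\setminus\bigcup_{A'\supsetneq A}F_{A'}^{\delta_{|A'|}} .
\]
Then $E_A\subset\bigcup_{A'\supset A}F_{A'}^{\delta_{|A'|}}$. So the compact set $F_A$ misses $E_{A'}$ whenever $A'\supsetneq A$. It follows that $A$ is a full contact class at each point of $F_A$. It also follows that $F_A$ misses $E_{A'}$ whenever $A'$ meets $A$ without being contained in it, since then $E_A\cap E_{A'}=E_{A\cup A'}$. Choose $\delta_j$ so small that, for $|A|=j$,
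\begin{equation}
\label{eq:star}
A'\cap A\ne\emptyset\ \text{ and }\ \dist(F_A,E_{A'})\le10\delta_j\quad\Longrightarrow\quad A'\subset A .
\end{equation}

\emph{Maps.} For $|A|=j$, let $M_A$ be one fixed sheet from $A$, and let $P_A$ be the nearest-point projection onto it. Let $\chi_A$ be a smooth cutoff equal to $1$ on $F_A^{3\delta_j}$ and supported in $F_A^{4\delta_j}$, with $i$th derivatives $O(\delta_j^{-i})$. Put
\[
\Psi_{a,j}(z)=z+\sum_{A\ni a,\ |A|=j}\chi_A(z)(P_Az-z),\qquad \Theta_{a,j}=\Psi_{a,j}\circ\dots\circ\Psi_{a,1}|_{M_a},
\]
with $\Theta_{a,0}$ the inclusion, and let $\Theta_a=\Theta_{a,|\cA|}$. By \eqref{eq:star} the terms of the sum have disjoint supports.

For $a\in A$, the smooth function $P_A-\id$ on $M_a$ has zero $2$-jet on $E_A$. So on $M_a$ the derivatives of $\Psi_{a,j}-\id$ of order $i\le2$ are $O(\delta_j^{3-i})$. Take each $\delta_{j-1}$ small enough in terms of the maps $\Psi_{a,j}$. Then, by induction on $j$,
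\begin{equation}
\label{eq:move}
\|\Theta_{a,j}-\id\|_{C^2}\le C\delta_j,\qquad \|\Theta_{a,j}-\id\|_\infty\le\delta_j/10 .
\end{equation}
For small $\delta_{|\cA|}$, each $\Theta_a$ is thus an embedding with $2$-Lipschitz inverse, within $\eps_0$ of the inclusion.

\emph{Blocks.} Say that $A\ni a$ \emph{catches} $(a,x)$, where $x\in M_a$, if $\Theta_{a,|A|}(x)\in F_A^{2\delta_{|A|}}$. In that case $x\in F_A^{3\delta_{|A|}}$. The sets $F_A^{\delta_{|A|}}$ with $A\ni a$ cover $M_a$, so every $(a,x)$ is caught. By \eqref{eq:star},
\begin{equation}
\label{eq:nest}
\text{sets catching $(a,x)$ and $(a,x')$ are nested whenever $|x-x'|\le\delta_1$.}
\end{equation}
Let $A(a,x)$ be the largest set catching $(a,x)$. We claim that
\[
U_A=\{\Theta_a(x):A(a,x)=A\}
\]
does not depend on $a\in A$.

Let $A(a,x)=A$, $j=|A|$, $y=\Theta_{a,j}(x)$ and $b\in A$. By \eqref{eq:move}, $\chi_A=1$ at $\Theta_{a,j-1}(x)$, so $y\in M_A$. Use graph coordinates over the common tangent plane at a point of $F_A$ within $2\delta_j$ of $y$, and consider the disc of radius $\delta_j/2$ centered at the coordinate of $y$. The map $\Theta_{b,j}$ sends the part of $M_b$ above this disc into $M_A$, and it moves points by at most $\delta_j/10$. By Brouwer's theorem, $\Theta_{b,j}(x')=y$ for some $x'\in M_b$.

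Suppose that $j'>j$ and that the images of $x$ and $x'$ agree after stage $j'-1$. Let $A'$ have size $j'$ and contain $a$ or $b$. If $\chi_{A'}$ is nonzero at the common image, or if $A'$ catches either point, then $\dist(F_{A'},E_A)\le10\delta_{j'}$. By \eqref{eq:star}, $A'$ then contains both $a$ and $b$. So the images agree after stage $j'$, and the two points are caught by the same sets of size $j'$. By induction, $\Theta_b(x')=\Theta_a(x)$ and $A(b,x')=A$. This proves the claim, and with it (i).

Part (ii) follows from \eqref{eq:nest} with $\rho_0=\delta_1/2$. Each point of $U_A$ is within $4\delta_{|\cA|}$ of $F_A$. So (iii) follows from Lemma~\ref{lem:bal} and the uniform continuity of the densities.
\end{proof}

\subsection{Separating the sheets at random}
\label{sec:lift}

Fix a small $\eps_0$ and apply Lemma~\ref{lem:align}. Put $\Delta=\Delta_n$ and $\ell=\sqrt{\Delta/\eps_0}$, so that $\ell\to0$.

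For $b>0$ and $0\le i\le D_0$, let $\mathcal G_i(b)$ be the grid of half-open cubes of side $b$ in $\R^{D_0}$, shifted by $\frac{ib}{D_0+1}(1,\dots,1)$. Each coordinate of a point is closer than $b/(2D_0+2)$ to the walls of at most one of these grids. We can therefore choose smooth bumps $\varphi_Q$, supported inside the cubes $Q$ and obtained by rescaling one function, such that
\begin{equation}
\label{eq:deep}
\text{every ball of radius $b/(4D_0+4)$ lies in $\{\varphi_Q=1\}$ for some $Q\in\textstyle\bigcup_i\mathcal G_i(b)$.}
\end{equation}

For the cubes of side $\ell$, draw independent uniform bijections $\sigma_Q:\cA\to\{1,\dots,|\cA|\}$. Define
\[
G_a(y)=\Big(2\Delta\sum_{Q\in\mathcal G_i(\ell)}\sigma_Q(a)\varphi_Q(y)\Big)_{0\le i\le D_0}\in\R^{D_0+1}.
\]
Let $\Phi:\R^{D_0}\to\R^{D_0+1}$ satisfy $\|\Phi\|_{C^2}\le C\eps_0$. We take $\Phi=0$ until \S\ref{sec:hide}. The new sheet with label $a$ is the graph of $G_a+\Phi$ over $\Theta_a(M_a)$.

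We have $\|G_a\|_{C^2}\le C\eps_0$. After extension through a fixed tubular neighborhood of $M_a$, the new sheet is $\phi_a(M_a)$ with $\|\phi_a-\id\|_{C^2}\le C\eps_0$. The offset is at least $\Delta$. Indeed, if $a\ne b$ and $|y-y'|<\Delta$, then \eqref{eq:deep} gives $|G_a(y)-G_b(y')|\ge2\Delta$, while $|\Phi(y)-\Phi(y')|\le\Delta$.

On side $s$ we will place densities $\hat p_a$ on the sets $\Theta_a(M_a)$, $a\in\cA^s$, independently of $(\sigma,\Phi)$. We draw points and labels $(y_i,a_i)$ from these densities and observe
\[
X_i=\big(y_i,\ G_{a_i}(y_i)+\Phi(y_i)\big).
\]
The Jacobian of the graph map is $1+O(\eps_0)$. So the configuration lies in $\cN(\cT^s,\eps,\Delta)$ provided that $|\hat p_a\circ\Theta_a-p_a|\le\eps/2$ and $\eps_0$ is small.

Let $A_i\ni a_i$ be the set with $y_i\in U_{A_i}$. Join two observations if the closures of their cubes in $\mathcal G_0(\ell)$ meet, and call the connected components \emph{clumps}. The densities are bounded, so for fixed $q$ and $C'$,
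\begin{equation}
\label{eq:coll}
\mathbb P(\text{some $q$ of the $y_i$ form a set of diameter at most $C'\ell$})\le Cn^q\ell^{d(q-1)} .
\end{equation}
This also bounds the probability that some clump has $q$ or more points.

The \emph{record} consists of $(y_i,A_i)_{i\le n}$ together with the partition of each clump according to equal labels. The observations in a cube $Q$ of any $\mathcal G_i(\ell)$ belong to one clump. The bijection $\sigma_Q$ gives uniformly random distinct values to the parts of that clump, whatever their labels are. Hence, when $\Phi=0$, \emph{the conditional law of the sample given the record is the same on both sides}.

\subsection{Exact matching of small clumps}

A \emph{site} is a triple $v=(Q,A,a)$ with $Q\in\mathcal G_0(\ell)$, $Q\cap U_A\ne\emptyset$ and $a\in A$. Fix a point $y_{Q,A}\in Q\cap U_A$ and let $\bar p_v=p_a(\Theta_a^{-1}y_{Q,A})$.

Consider a list $(Q_i,A_i)_{i\le q}$ with $q<r$, whose cubes lie within $C\ell$ of each other. For a partition $\pi$ of $\{1,\dots,q\}$, let
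\[
W^s(\pi)=\sum\ \prod_{i\le q}\bar p_{(Q_i,A_i,a_i)},
\]
where the sum is over the labelings $a_i\in A_i\cap\cA^s$ that induce exactly $\pi$. Summing over all coarsenings $\pi'$ of $\pi$, including $\pi$ itself, gives
\[
\sum_{\pi'\succeq\pi}W^s(\pi')=\prod_{I\in\pi}\ \sum_{a\in\cA^s\cap\bigcap_{i\in I}A_i}\ \prod_{i\in I}\bar p_{(Q_i,A_i,a)} .
\]
By Lemma~\ref{lem:align}(ii), for large $n$ the set $\bigcap_{i\in I}A_i$ is empty or is one of the $A_i$ with $i\in I$. By (iii) and uniform continuity, each inner sum therefore differs between the two sides by at most $\eps_0+o(1)$. M\"obius inversion gives
\begin{equation}
\label{eq:W}
|W^0(\pi)-W^1(\pi)|\le C\eps_0,\qquad\text{with }W^0=W^1\text{ for uniform templates.}
\end{equation}
Each $W^s(\pi)$ is zero or at least $c$, and neither $c$ nor $C$ depends on $\eps_0$. So for small $\eps_0$ the two vanish together, and otherwise their ratio is $1+O(\eps_0)$.

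We now remove this discrepancy. Split a multiset of sites into components by joining sites whose closed cubes meet. Call a multiset \emph{small} if it is connected and has fewer than $r$ elements. Each site lies in at most $N_0$ small multisets, where $N_0$ depends only on $r$, $D_0$ and $|\cA|$. Write $\beta_v$ for the multiplicity of $v$ in $\beta$.

\begin{lemma}[Prescribing local moments]
\label{lem:tilt}
For every $\rho\in(0,1)$ there are $\kappa>0$ and positive numbers $\mathsf m(j)$, with $\mathsf m(0)=1$, that depend only on $\rho,r,N_0$ and have the following property. Given numbers $\lambda_\alpha\in[1-\kappa,1+\kappa]$ indexed by the small multisets, there are random variables $\xi_v\in[1-\rho,1+\rho]$ such that
\[
\E\prod_v\xi_v^{\beta_v}=\prod_v\mathsf m(\beta_v)\prod_{\alpha\text{ component of }\beta}\lambda_\alpha
\]
for every multiset $\beta$ whose components are small.
\end{lemma}

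\begin{proof}
Let $\mathsf L_j$ be the Legendre polynomials, so $|\mathsf L_j|\le1$ on $[-1,1]$. For each small $\alpha$, independently, draw a vector $\zeta^\alpha\in[-1,1]^{\operatorname{supp}\alpha}$ with density $1+t_\alpha\prod_v\mathsf L_{\alpha_v}(\zeta^\alpha_v)$ relative to the uniform law. The numbers $t_\alpha\in[-1,1]$ are chosen below. Add independent uniform variables until each site carries exactly $N_0$ variables. With $\rho'=\rho/(2N_0)$, let $\xi_v$ be the product of $1+\rho'\zeta$ over the variables $\zeta$ at $v$.

Let $\zeta$ be uniform on $[-1,1]$, and put
\[
\mathsf m(j)=\big(\E(1+\rho'\zeta)^j\big)^{N_0},\qquad
c(\alpha,\beta)=\prod_{v\in\operatorname{supp}\alpha}\frac{\E[\mathsf L_{\alpha_v}(\zeta)(1+\rho'\zeta)^{\beta_v}]}{\E(1+\rho'\zeta)^{\beta_v}} .
\]
By independence,
\[
\E\prod_v\xi_v^{\beta_v}=\prod_v\mathsf m(\beta_v)\prod_\alpha\big(1+t_\alpha c(\alpha,\beta)\big).
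\]
We have $|c(\alpha,\beta)|\le1$, and by orthogonality $c(\alpha,\beta)=0$ unless $\alpha\le\beta$. Since each $\alpha$ is connected, the last product factors over the components of $\beta$.

It remains to solve $\prod_{\alpha\le\beta}(1+t_\alpha c(\alpha,\beta))=\lambda_\beta$ for all small $\beta$. This product has at most $2^r$ factors, and $c(\beta,\beta)$ is bounded below by a positive constant depending on $\rho'$ and $r$. Solving for $t_\beta$ by induction on the size of $\beta$ gives $|t_\beta|\le C(\rho',r)\kappa$. This is at most $1$ when $\kappa$ is small.
\end{proof}

\begin{proposition}
\label{prop:small}
Let $r\ge2$ and $D\ge2D_0+1$. If $\Delta_n\ll h^{2+2/(r-1)}$, the templates are indistinguishable. In particular, Theorem~\ref{thm:main}(ii) holds in case (a).
\end{proposition}

\begin{proof}
Choose $\rho$ small in terms of $\eps$, and then $\eps_0$ small in terms of $\rho$ and $\kappa$. Apply Lemma~\ref{lem:tilt} to the sites of each side. On side $0$ take $\lambda_\alpha=1$. On side $1$, a small multiset $\alpha$ determines, up to order, a list $(Q_i,A_i)$ and a partition $\pi$. Take $\lambda_\alpha=W^0(\pi)/W^1(\pi)$, which is permitted by \eqref{eq:W}.

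On each side let $Z=\sum_{v=(Q,A,a)}\bar p_v\xi_v\vol(Q\cap U_A)$, and set $\hat p_a=\bar p_v\xi_v/Z$ on $Q\cap U_A$. Every realization satisfies $|\hat p_a\circ\Theta_a-p_a|\le C(\rho+\eps_0)+o(1)\le\eps/2$. As the prior, use the law of $\xi$ reweighted by $Z^n/\E Z^n$. Then $(y_i,A_i,a_i)_{i\le n}$, with corresponding sites $v_i$, has density
\[
\frac1{\E Z^n}\ \E\prod_{i\le n}\bar p_{v_i}\xi_{v_i}.
\]

Take a record in which all clumps have fewer than $r$ points, and sum this density over the compatible labelings. The factor $\prod_v\mathsf m(\beta_v)$ depends only on the record. Each clump contributes a further factor, equal to $W^0(\pi)$ on side $0$ and to $\lambda_\alpha W^1(\pi)=W^0(\pi)$ on side $1$. So on this event the two densities of the record are proportional, and the two conditional laws given the event are equal.

By \eqref{eq:coll}, the event fails on each side with probability at most $Cn^r\ell^{d(r-1)}$, which tends to $0$ by hypothesis. The laws of the records, and hence of the samples, are therefore at total variation distance $o(1)$.
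\end{proof}

\subsection{Hiding clumps of $r\le d+1$ points}
\label{sec:hide}

\begin{lemma}[Smoothing]
\label{lem:hell}
Let $f(x)=c(1-|x|^2)_+^{2r}$ be a probability density on a Euclidean space. Let $\nu_0,\nu_1$ be probability measures on $B(0,\vartheta)$ with the same moments of degree less than $r$. Then the squared Hellinger distance between $f*\nu_0$ and $f*\nu_1$ is at most $C\min\{1,\vartheta^{2r}\}$.
\end{lemma}

\begin{proof}
We may assume that $\vartheta$ is small. Put $u=1-|x|$. If $u\ge2\vartheta$ and $|z|\le\vartheta$, then $f(x-z)\asymp u^{2r}$ and $|D^rf(x-z)|\le Cu^r$. Taylor's theorem gives $|f*\nu_0-f*\nu_1|(x)\le C\vartheta^ru^r$. The Hellinger integrand is thus at most $C\vartheta^{2r}$ on this region. The region $u<2\vartheta$ has mass at most $C\vartheta^{2r+1}$ under each law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) in case (b)]
We may assume $3\le r\le d+1$. Then $m=m_r$ satisfies $1\le m<\min\{d,2r\}$. By hypothesis $N_r\to0$, and in particular $\ell\ll h$.

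Take $\hat p_a=p_a/Z$, where $Z$ is the normalizing constant. By Lemma~\ref{lem:align}(iii) with $j=1$, both $Z$ and the law of the i.i.d.\ pairs $(y_i,A_i)$ are the same on the two sides. We condition on these pairs. The labels are then independent, so the height vectors $\mathbf g=(G_{a_i}(y_i))_i$ of different clumps are independent. By \eqref{eq:W}, the heights of any $r-1$ or fewer points from a clump of size at most $r$ have the same joint law on both sides. In particular, for a clump of size $r$, the moments of $\mathbf g$ of degree less than $r$ agree.

\emph{The common field.} Let $b_j=2^{-j}h$. Let $J$ be the largest index with $b_J\ge C_1\ell$, where $C_1$ is a large constant. Let $\Xi_Q$ be independent $(D_0+1)\times(D_0+1)$ matrices with the density $f$ of Lemma~\ref{lem:hell}. Writing $z_Q$ for the center of $Q$, set
\[
\Phi(y)=\sum_{j=0}^J\frac{\eps_0b_j^2}{(j+1)^2}\sum_{Q\in\bigcup_i\mathcal G_i(b_j)}\varphi_Q(y)\ \Xi_Q\binom{1}{(y-z_Q)/b_j}.
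\]
Then $\|\Phi\|_{C^2}\le C\eps_0$, as required. From here on, constants may depend on $\eps_0$.

Let $C_2$ be large in terms of $C_1$. By \eqref{eq:coll}, no $r+1$ of the $y_i$ have diameter at most $C_2\ell$, except with probability $Cn(\ell/h)^{dr}\le CN_r$. We work on this event. For a clump of $r$ points, let $j$ be the least index such that no observation outside the clump is within $\sqrt{D_0}\,b_j$ of its first point. Then $j\le J$. By \eqref{eq:deep}, some cube $Q$ of side $b_j$ has $\varphi_Q=1$ on the clump. This cube contains no other observation.

Let $\alt$ be the least distance from a point of the clump to the affine hull of the other $r-1$. Barycentric interpolation gives an affine map that takes the values $\mathbf g$ on the clump, depends linearly on $\mathbf g$, and has gradient at most $C\Delta/\alt$. So adding $\mathbf g$ to the heights of this clump has the same effect on the whole sample as adding a matrix $\Gamma\mathbf g$ to $\Xi_Q$. Here $\Gamma$ is linear and
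\[
|\Gamma\mathbf g|\le\vartheta:=\frac{C(j+1)^2\Delta}{b_j\alt}.
\]

The sample is therefore a function, the same on both sides, of three families of variables: the matrices $\Xi_Q+\Gamma\mathbf g$ for the clumps of size $r$, all other matrices $\Xi_Q$, and the vectors $\mathbf g$ of the smaller clumps. All these variables are conditionally independent. Only the first family has a law that depends on the side. By Lemma~\ref{lem:hell}, the conditional squared Hellinger distance between the two samples is at most $C\sum\min\{1,\vartheta^{2r}\}$, summed over the clumps of size $r$.

\emph{Summing over clumps.} Let $u\le\ell$. Within a ball of radius $C\ell$, the $u$-neighborhood of an $(r-2)$-plane is covered by $C(\ell/u)^{r-2}$ balls of radius $2u$. Each has mass at most $Cu^d$. Since $m=d-(r-2)$, a fixed $r$-tuple of observations satisfies, for every $u>0$,
\[
\mathbb P(\text{diameter}\le C\ell,\ \alt\le u)\le C\ell^{d(r-1)}(u/\ell)^m .
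\]
In particular $\alt>0$ almost surely. Because $2r>m$, summing over dyadic values of $\alt$ gives
\[
\E\big[\min\{1,(u/\alt)^{2r}\};\ \text{diameter}\le C\ell\big]\le C\ell^{d(r-1)}(u/\ell)^m .
\]
Given the tuple, the index $j$ occurs with probability at most $Cnb_j^d=C2^{-jd}$. Hence
\[
\E\sum\min\{1,\vartheta^{2r}\}\le Cn^r\ell^{d(r-1)}\Big(\frac{\Delta}{h\ell}\Big)^m\sum_{j\ge0}(j+1)^{2m}2^{-j(d-m)}\le CN_r,
\]
since $m<d$ and $\ell\asymp\sqrt\Delta$. The total variation distance between the sample laws is at most $C(N_r+\sqrt{N_r})$, which tends to $0$.
\end{proof}

\section{Consequences}
\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{thm:bracket}]
Since $\gamma_r\ge\gamma_k$ for $2\le r\le k$, the bound \eqref{eq:near} holds for all these $r$, uniformly over $\cT\in\fT$. It also holds for the empirical measure $\widehat\Pi_1$. Taking $C\eps\le t/2$ proves (i), and shows that $\cK_k(\cT)\subset\widehat\cK_t$ with probability tending to $1$.

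Only finitely many counts occur in $\fT$. By closedness there is $t_0>0$ such that every $\cT'\in\fT$ with $K(\cT')\notin\cK_k(\cT)$ has $\max_{r\le k}\|\Pi_r(\cT')-\Pi_r(\cT)\|\ge3t_0$. This gives (ii) for $t\le t_0$.

For (iii), choose $\cT'\in\fT$ with $K'$ sheets and the same first $k$ power measures as $\cT$. Apply Theorem~\ref{thm:main}(ii), with $r=k+1$, to the test that selects $\cT'$ when $K'\in\widehat\cK$. On a small neighborhood of $\cT'$ its error is at most $\delta+o(1)$. Its worst error on any neighborhood of $\cT$ is therefore at least $1-\delta-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stack}]
(i) Let $\cT'$ have the same $\Pi_1,\dots,\Pi_k$ as $\cT$. Each of its sheets is contained in $M$, is open and closed there, and so equals $M$. Evaluating the densities at one point gives positive weights $q'_1,\dots,q'_{K'}$ with the same first $k$ power sums as $q$.

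If $k\ge K+1$, Newton's identities show that the elementary symmetric polynomials of $q'$ satisfy $e_K>0=e_{K+1}$. So $K'=K$. If $k\ge2u+1$, let $z_1,\dots,z_u$ be the values taken by $q$. Then $\sum_aq'_a\prod_i(q'_a-z_i)^2=0$, so $q'$ takes only these values. The first $u$ power sums determine their multiplicities through a Vandermonde system.

(ii) If $k\le u$, the Jacobian of the first $k$ power sums with respect to $k$ distinct weights is nonsingular. Append a small positive weight, and restore the power sums by the implicit function theorem. If $k=2\le K$, note that $\sum_a(q'_a)^2$ takes every value in $[1/(K+1),1)$ as $q'$ ranges over positive probability vectors of length $K+1$.

(iii) Use the prior of \S\ref{sec:lift} with $\Theta_a=\id$, $\hat p_a=p_a$ and $\Phi=0$. Since $n\ell^d\to0$, all but $o_P(n)$ observations are alone in their clumps. Given the sample, their labels are i.i.d.\ with law $q$. Apply the law of large numbers to each of the $K!$ permutations of the proposed labels.
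\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
Consider the configurations of positive offset in the class. By Theorem~\ref{thm:est}, it suffices to show that $\max_{r\le k}\|\Pi_r(\cC)-\Pi_r(\cC')\|$ is bounded away from $0$ over pairs with different counts.

Suppose it tends to $0$ along a sequence of pairs with fixed counts $K\ne K'$. By (R1), (R2) and Arzel\`a--Ascoli, along a subsequence the sheets converge in $C^1$ to connected embedded hypersurfaces $M_a$ and $M'_a$, and the densities converge uniformly. The two limits have the same $\Pi_1,\dots,\Pi_k$. By Newton's identities, a list of at most $k$ positive numbers is determined up to order by its first $k$ power sums. So almost every point of the common support lies on equally many $M_a$ as $M'_a$.

Two limit sheets from the same family are tangent wherever they meet, because a transversal intersection would persist in the approximating sheets. The two families have the same support, and hence the same tangent plane at each point of it. In a small cylinder around such a point, each family thus consists of graphs over this plane. Cover the support by finitely many such cylinders. In each, number the graphs by the vertical order of their disjoint approximants, passing to a subsequence on which these orders are constant. We obtain $f_1\le\dots\le f_i$ and $f'_1\le\dots\le f'_{i'}$. Equality of multiplicities almost everywhere and continuity give $i=i'$ and $f_j=f'_j$ for every $j$.

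In each cylinder, match the $j$th graph of the first family with the $j$th graph of the second. At a point common to two cylinders, the two orderings of the sheets through that point are equal or opposite, according to whether the two axes point to the same side of the tangent plane. This alternative is the same for both families, so the matchings agree. They define a homeomorphism $\bigsqcup_aM_a\to\bigsqcup_aM'_a$. Hence $K=K'$, a contradiction.
\end{proof}

\end{document}
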